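\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{A rescaling proof of the effectivity bound\\
for randomized residual-based error estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the effectivity bound of Smetana, Zahm and Patera for
their Gaussian a posteriori error estimator for parametrized linear equations.
The bound concerns a finite parameter set and an approximate solution, both
fixed before sampling. It rests on the fact that $K$ Gaussian samples
misestimate the norm of a vector by more than a factor $w>\sqrt e$ with
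probability at most $(\sqrt e/w)^K$. We obtain this inequality from one change
of variables. Underestimation and overestimation correspond to rescaled copies
of a ball and of its complement, and the measures of the ball and its complement
add up to one. No gamma function, moment-generating function or optimization is
needed. The argument also removes the original restriction $K\ge3$.
\end{abstract}

\section{Introduction}

A reduced order model is often queried at a large number of parameter values,
and each answer should come with an estimate of its error. Classical residual
bounds involve a stability constant that may be expensive to compute. Smetana,
Zahm and Patera \cite{SZP} avoid this constant by testing the residual against
the solutions of $K$ dual problems with Gaussian right-hand sides. Their main
result \cite[Corollary~2.5]{SZP} is that, with high probability, the resulting
estimator is within a prescribed factor $w>\sqrt e$ of the true error throughout
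a fixed finite parameter set, with $K$ only logarithmic in the size of that set.

The difficulty lies in a two-sided tail bound for the chi-squared distribution
\cite[Proposition~2.1]{SZP}. The original proof, to which the sequel \cite{SZ}
also refers, uses a different method for each tail. The lower tail is written as
an incomplete gamma function divided by a gamma function, and both are estimated
following \cite{Jameson}. The upper tail is handled by Markov's inequality, the
moment-generating function and a minimization. A further estimate, which
requires $K\ge3$, then brings it below half of the target value.

In this paper we replace these steps by one substitution in a Gaussian integral,
valid for all $K\ge1$. Let $B$ be the centered ball of radius $\sqrt K$ in
$\R^K$. The estimator fails only if a certain standard Gaussian vector lies in
$w^{-1}B$ or in $wB^c$. Shrinking $B$ by the factor $w$ multiplies its Gaussian
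measure by at most $(\sqrt e/w)^K$, and so does expanding $B^c$. Since $B$ and
$B^c$ have total measure one, the bound follows.

The closest earlier argument that we know is Chen's likelihood ratio bound
\cite[Theorems~1 and~3]{Chen10}, see also \cite{Chen13}, a form of the change of
measure that goes back to Cram\'er \cite{Cramer}. It bounds a tail probability
by the Chernoff bound \cite{Chernoff} times a probability under the new measure.
Each of our two one-sided estimates is a special case of it, and we claim no
novelty for them. For the gamma distribution, Chen estimates the leftover
probability for each tail separately by the Berry--Esseen inequality
\cite[Corollary~8]{Chen10}. Our observation is that, after rescaling, the two
leftover probabilities belong to complementary events, so that neither has to be
estimated. We are not aware of an earlier proof of the bound of \cite{SZP} along
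these lines.

The estimator, and the passage from the tail bound to the effectivity bounds,
are taken from \cite{SZP}, which builds on work of Kenney and Laub \cite{KL} and
of Cao and Petzold \cite{CP}. We include these short steps so that our proofs
depend on no cited result. Related small-sample bounds for matrix norms can be
found in \cite{GT} and in the survey \cite{EKN}.

Section~\ref{sec:estimator} states the tail bound and the main result, and
Section~\ref{sec:fast} treats inexact dual solutions. We list some sample sizes
in Section~\ref{sec:numbers} and conclude in Section~\ref{sec:conclusions}. The
proofs are in Appendix~\ref{sec:proofs}.

\section{The randomized estimator and its effectivity}\label{sec:estimator}

\subsection{Parametrized equations and the error norm}

For each $\mu$ in a parameter set $\mathcal P$, let $A(\mu)\in\R^{N\times N}$ be
invertible and let $u(\mu)$ solve $A(\mu)u(\mu)=f(\mu)$. Given a deterministic
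approximation $\widetilde u(\mu)$, we denote its error and its residual by
\[
 v(\mu)=u(\mu)-\widetilde u(\mu),\qquad
 r(\mu)=f(\mu)-A(\mu)\widetilde u(\mu)=A(\mu)v(\mu).
\]
Errors are measured by $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$, where
$\Sigma\in\R^{N\times N}$ is symmetric positive semi-definite. Allowing a
singular $\Sigma$ covers errors in linear quantities of interest.

\subsection{Norm estimation from Gaussian samples}

Let $Z_1,\dots,Z_K$ be independent with law $\mathcal N(0,\Sigma)$, and put
$\Phi=K^{-1/2}[Z_1,\dots,Z_K]^T$. The accuracy of $\|\Phi v\|_2$ as an estimate
of $\|v\|_\Sigma$ is governed by $\chi^2(K)$, the law of the squared length of a
standard Gaussian vector in $\R^K$. The next statement is
\cite[Proposition~2.1]{SZP} without the hypothesis $K\ge3$. Its proof, in
Appendix~\ref{proof:tail}, is the contribution of this paper.

\begin{proposition}\label{prop:tail}
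Let $K\ge1$ be an integer and $Q\sim\chi^2(K)$. For every $w>1$,
\[
 \Prob\big\{Q\notin[Kw^{-2},Kw^2]\big\}\le\Big(\frac{\sqrt e}{w}\Big)^K .
\]
\end{proposition}

Summing failure probabilities extends this to finitely many vectors; see
Appendix~\ref{proof:many}.

\begin{corollary}\label{cor:many}
Let $\mathcal M\subset\R^N$ be a fixed nonempty finite set, $0<\delta<1$ and
$w>\sqrt e$. If $K\ge\log(\#\mathcal M/\delta)/\log(w/\sqrt e)$, then
\[
 \Prob\big\{w^{-1}\|v\|_\Sigma\le\|\Phi v\|_2\le w\|v\|_\Sigma
 \ \text{ for all } v\in\mathcal M\big\}\ge1-\delta .
\]
\end{corollary}

\begin{remark}[Comparison with two Chernoff bounds]
One can also avoid gamma functions by applying Chernoff's method to both tails,
as is customary for the Johnson--Lindenstrauss lemma \cite{DG}. After computing
the moment-generating function and optimizing, one arrives at the bound
\[
 \Big(\frac{\sqrt e}{w}\Big)^K
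 \Big[e^{-K/(2w^2)}+\big(w^2e^{-w^2/2}\big)^K\Big].
\]
It then remains to show that the bracket is at most one. This takes a separate
argument, since its first term tends to one as $w\to\infty$. It also takes a
restriction on $K$, since the bracket is about $1.16$ for $K=2$ and $w^2=3$.
Rescaling yields a convex combination of the same two terms in place of their
sum, so it suffices that each is at most one.
\end{remark}

\begin{remark}[Factors $w$ close to one]\label{rem:sharp}
Put $h(s)=se^{(1-s^2)/2}$. For $w>1$ and $\tau=2\log w$ we have
$h(w)/h(1/w)=e^{\tau-\sinh\tau}\le1$. Adding the two cases of
\eqref{eq:rescale} below therefore gives
\[
 \Prob\big\{Q\notin[Kw^{-2},Kw^2]\big\}\le\rho(w)^K,\qquad
 \rho(w):=h(1/w)=\frac{\sqrt e}{w}\,e^{-1/(2w^2)} .
\]
Here $\rho(w)<1$, because $te^{1-t}<1$ for $t=w^{-2}\ne1$. Consequently
Corollaries~\ref{cor:many} and~\ref{cor:main} and Proposition~\ref{prop:fast}
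hold for every $w>1$, with the same proofs, if $\log(w/\sqrt e)$ is replaced by
$\log(1/\rho(w))$. Exponential decay for $1<w\le\sqrt e$ was conjectured from a
plot in \cite[Section~2.2]{SZP}. The two Chernoff bounds already give such
decay, in the form $2\rho(w)^K$.
\end{remark}

\subsection{The a posteriori error estimator}

Let $Y_i(\mu)$ solve the dual problem $A(\mu)^TY_i(\mu)=Z_i$ for $1\le i\le K$.
The estimator of \cite{SZP} is
\begin{equation}\label{eq:Delta}
 \Delta(\mu)=\Big(\frac1K\sum_{i=1}^K\big(Y_i(\mu)^Tr(\mu)\big)^2\Big)^{1/2}.
\end{equation}
We can now state the main result, which is proved in Appendix~\ref{proof:main}.

\begin{corollary}[Effectivity bound]\label{cor:main}
Let $\mathcal S\subset\mathcal P$ be a fixed nonempty finite set, $0<\delta<1$
and $w>\sqrt e$. If
\begin{equation}\label{eq:K}
 K\ge K_0:=\frac{\log(\#\mathcal S)+\log(\delta^{-1})}{\log(w/\sqrt e)},
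\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:effectivity}
 w^{-1}\Delta(\mu)\le\|u(\mu)-\widetilde u(\mu)\|_\Sigma\le w\,\Delta(\mu)
 \qquad\text{for all }\mu\in\mathcal S .
\end{equation}
\end{corollary}

\begin{remark}[The condition on $K$]
In \cite{SZP} the condition is printed as $K\ge\min\{K_0,3\}$. This is a
misprint for $K\ge\max\{K_0,3\}$, which is what the proof there assumes. Indeed,
the printed condition would admit $K=3$ for every $\delta$, whereas for $K=3$
and an error of nonzero norm the failure probability is positive and independent
of $\delta$. Corollary~\ref{cor:main} contains the intended statement and shows
that the entry $3$ can be dropped.
\end{remark}

\section{The fast-to-evaluate estimator}\label{sec:fast}

In computations the dual solutions are replaced by reduced order approximations
$\widetilde Y_i(\mu)$, which may depend on all of $Z_1,\dots,Z_K$. Let
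$\widetilde\Delta(\mu)$ be given by \eqref{eq:Delta} with $\widetilde Y_i(\mu)$
in place of $Y_i(\mu)$. The two guarantees for this estimator
\cite[Corollary~3.2 and Proposition~3.3]{SZP} are deterministic consequences of
\eqref{eq:effectivity}, as we check in Appendix~\ref{proof:fast}.

\begin{proposition}\label{prop:fast}
Under the hypotheses of Corollary~\ref{cor:main}, both of the following
statements hold on an event of probability at least $1-\delta$. The numbers
$\varepsilon\ge0$ and $\alpha\ge1$ may depend on the samples.
\begin{enumerate}
\item[(i)] If $\Sigma$ is invertible and
$\|A(\mu)^T\widetilde Y_i(\mu)-Z_i\|_{\Sigma^{-1}}\le\varepsilon$ for all $i$
and all $\mu\in\mathcal S$, then
\[
 (w^{-1}-\varepsilon)\|v(\mu)\|_\Sigma\le\widetilde\Delta(\mu)
 \le(w+\varepsilon)\|v(\mu)\|_\Sigma\qquad\text{for all }\mu\in\mathcal S .
\]
\item[(ii)] If
$\alpha^{-1}\widetilde\Delta(\mu)\le\Delta(\mu)\le\alpha\widetilde\Delta(\mu)$
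for all $\mu\in\mathcal S$, then
\[
 (\alpha w)^{-1}\widetilde\Delta(\mu)\le\|v(\mu)\|_\Sigma
 \le\alpha w\,\widetilde\Delta(\mu)\qquad\text{for all }\mu\in\mathcal S .
\]
\end{enumerate}
\end{proposition}

For $\varepsilon<w^{-1}$, part (i) places the error between
$\widetilde\Delta(\mu)/(w+\varepsilon)$ and
$w\widetilde\Delta(\mu)/(1-w\varepsilon)$, which is the form used in \cite{SZP}.

\section{Numerical values of the sample size}\label{sec:numbers}

Table~\ref{tab:K} evaluates condition \eqref{eq:K} and its variant from
Remark~\ref{rem:sharp}. The two nearly agree at $w=4$. The variant saves almost
$40\%$ of the samples at $w=2$, and it still applies at $w=1.5$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|ccc|}
\hline
 & \multicolumn{2}{c|}{Condition \eqref{eq:K}}
 & \multicolumn{3}{c|}{Remark~\ref{rem:sharp}}\\
$\#\mathcal S$ & $w=2$ & $w=4$ & $w=1.5$ & $w=2$ & $w=4$\\
\hline
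$1$    & 24  & 6  & 37  & 15 & 6\\
$10^3$ & 60  & 13 & 91  & 37 & 13\\
$10^6$ & 96  & 21 & 145 & 58 & 21\\
$10^9$ & 132 & 29 & 199 & 80 & 28\\
\hline
\end{tabular}
\caption{Smallest $K$ allowed by each sufficient condition when
$\delta=10^{-2}$.}
\label{tab:K}
\end{table}

\section{Conclusions}\label{sec:conclusions}

On a fixed finite parameter set, the effectivity bound of \cite{SZP} follows
from a linear change of variables and a union bound. Comparing the two failure
events with a ball and its complement makes it unnecessary to evaluate any
integral or to divide the failure probability between the tails in advance. That
division was the source of the restriction $K\ge3$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{proof:tail}

Let $\mathrm d\gamma(x)=(2\pi)^{-K/2}e^{-\|x\|_2^2/2}\,\mathrm dx$ on $\R^K$ and
let $B=\{x:\|x\|_2^2<K\}$. The probability in question is at most
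$\gamma(w^{-1}B)+\gamma(wB^c)$. Let $(s,E)$ be either $(w^{-1},B)$ or $(w,B^c)$.
In both cases $(1-s^2)\|x\|_2^2\le(1-s^2)K$ on $E$, so the substitution
$x\mapsto sx$ gives
\begin{equation}\label{eq:rescale}
 \gamma(sE)=s^K\int_E e^{(1-s^2)\|x\|_2^2/2}\,\mathrm d\gamma(x)
 \le\big(\sqrt e\,s\,e^{-s^2/2}\big)^K\gamma(E).
\end{equation}
Since $e^y\ge\max\{1,2y\}$ for $y\ge0$, we have
$s\,e^{-s^2/2}\le\min\{s,s^{-1}\}=w^{-1}$. Hence
\[
 \gamma(w^{-1}B)+\gamma(wB^c)
 \le\Big(\frac{\sqrt e}{w}\Big)^K\big(\gamma(B)+\gamma(B^c)\big)
 =\Big(\frac{\sqrt e}{w}\Big)^K. \tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:many}}\label{proof:many}

Fix $v\in\mathcal M$. The variables $Z_i^Tv$ are independent with law
$\mathcal N(0,\|v\|_\Sigma^2)$. If $\|v\|_\Sigma=0$, then almost surely
$\Phi v=0$ and both inequalities hold. Otherwise
$K\|\Phi v\|_2^2/\|v\|_\Sigma^2\sim\chi^2(K)$, so by
Proposition~\ref{prop:tail} the probability of failure for $v$ is at most
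$(\sqrt e/w)^K\le\delta/\#\mathcal M$. Now sum over $v\in\mathcal M$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{proof:main}

We have $Y_i(\mu)^Tr(\mu)=Y_i(\mu)^TA(\mu)v(\mu)=Z_i^Tv(\mu)$, and therefore
$\Delta(\mu)=\|\Phi v(\mu)\|_2$. Apply Corollary~\ref{cor:many} to
$\mathcal M=\{v(\mu):\mu\in\mathcal S\}$, which has at most $\#\mathcal S$
elements, and rearrange the two inequalities. \qed

\subsection{Proof of Proposition~\ref{prop:fast}}\label{proof:fast}

Work on the event \eqref{eq:effectivity}, fix $\mu\in\mathcal S$ and omit it
from the notation. In case (i), the Cauchy--Schwarz inequality gives, for every
$i$,
\[
 |\widetilde Y_i^Tr-Y_i^Tr|=|(A^T\widetilde Y_i-Z_i)^Tv|
 \le\varepsilon\|v\|_\Sigma .
\]
Thus $|\widetilde\Delta-\Delta|\le\varepsilon\|v\|_\Sigma$ by the triangle
inequality in $\R^K$, and the claim follows from
$w^{-1}\|v\|_\Sigma\le\Delta\le w\|v\|_\Sigma$. In case (ii),
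$(\alpha w)^{-1}\widetilde\Delta\le w^{-1}\Delta\le\|v\|_\Sigma\le w\Delta
\le\alpha w\widetilde\Delta$. \qed

\end{document}
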